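# EXACT BAHADUR-KIEFER RATES OF THE LEAST ABSOLUTE DEVIATION ESTIMATOR FOR GENERAL DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the remainder in the linear representation of the least absolute deviation estimator. The number of regressors is fixed, and the errors are i.i.d. with distribution function $1/2+fx+o(|x|^{3/2})$ at the origin, $f>0$. For every design whose maximal leverage tends to zero, we find the exact order of the remainder in probability and all its limit laws. These are mixtures of infinitely divisible laws. A Kolmogorov type bound on the leverages gives an almost sure upper bound. Adding a growth condition on the design and a series condition on its large rows, we obtain a compact law of the iterated logarithm. Under a further Lindeberg type condition, this yields Kiefer's law with an explicit normalization in every dimension.

*Key words and phrases:* Bahadur-Kiefer representation, least absolute deviation, infinitely divisible laws, law of the iterated logarithm.

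## 1. Introduction

Suppose that the observations follow the linear model
$$Y_j=x_j'\beta+U_j,\qquad 1\le j\le n, \tag{1.1}$$
with nonrandom $x_j\in\mathbb R^p$, $p$ fixed, and errors that are independent copies of a random variable $U$. Let $\hat\beta_n$ be a least absolute deviation (LAD) estimator, that is, any measurable minimizer of $\sum_{j\le n}|Y_j-x_j'b|$. Let $V_n$ be the positive definite square root of $\sum_{j\le n}x_jx_j'$, and put
$$z_j=z_{n,j}=V_n^{-1}x_j,\qquad d_n=\max_{j\le n}|z_j|,\qquad a_n=\Big(\sum_{j\le n}|z_j|^3\Big)^{-1/2},\qquad S_n=\sum_{j\le n}\operatorname{sign}(U_j)z_j .$$
If $U$ has median zero and a continuous density with value $f>0$ there, and if $d_n\to0$, then
$$R_n=2fV_n(\hat\beta_n-\beta)-S_n \tag{1.2}$$
tends to zero in probability (Bassett and Koenker (1978), Pollard (1991)). Our subject is the exact size of $R_n$.

For the sample median, Bahadur (1966) bounded $R_n$, and Kiefer (1967) found its limit distribution and its law of the iterated logarithm (LIL). Bounds in regression are due to Koenker and Portnoy (1987), Babu (1989), Rao and Zhao (1992) and He and Shao (1996). Arcones (1996) obtained exact results for i.i.d. regressors with a third moment, and Knight (1997) derived second order representations for autoregressions. Wu (2007) allows dependent errors. His weak bound is $O_P(a_n^{-1}\log n+d_n)$, and his strong bound needs $V_n^2$ to be of order $n$. Franguridi *et al.* (2020) treat higher order terms for i.i.d. data.

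For general designs, the sharpest results that we know are those of Arcones (1998), whose conditions we quote by their labels (A.1)–(A.13). He proves that $R_n=O_P(a_n^{-1})$ when $d_n\to0$ and
$$\sum_{j\le n}|z_j|1\{a_n|z_j|>\tau\}\to0\quad\text{for each }\tau>0. \tag{A.4}$$
Under further conditions he gives a mixed normal limit for $a_nR_n$, and the limit set of $a_n(2\log\log n)^{-3/4}R_n$. These conditions ask that a weighted covariance converge and, for the LIL, that $V_n$ and $a_n$ change little between $n$ and $(1+\delta)n$.

We show that the rate is in general not $a_n^{-1}$, but the positive solution $\rho_n$ of
$$\sum_{j\le n}|z_j|^2\min(|z_j|,\rho_n)=\rho_n^2. \tag{1.3}$$
One always has $\rho_n\le a_n^{-1}$, and the ratio can be a power of $n$. With no condition on the design other than $d_n\to0$, Theorem 2.1 gives
$$|R_n|/\rho_n=O_P(1)\qquad\text{and}\qquad \rho_n/|R_n|=O_P(1), \tag{1.4}$$
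and it describes all the limit laws. Corollary 2.1 gives the necessary and sufficient condition for the mixed normal limit.

Section 3 treats almost sure behavior. There $\log\log n$ is replaced by $L_n=\log\log\det V_n^2$, and we assume that $L_n^{1/2}d_n\to0$. Under a growth condition, which is automatic for $p=1$, and a series condition on the large rows, Theorem 3.2 gives a compact LIL without the convergence and regularity assumptions above. Its limit sets need not be those of a Gaussian process. If $a_nd_nL_n^{1/4}\to0$ and the growth condition holds, it yields
$$\limsup_{n\to\infty}\frac{|R_n|}{\sigma_n(2L_n)^{3/4}}=\frac{2}{3^{3/4}}\quad\text{a.s.},\qquad\text{where }\ \sigma_n^2=\max_{|u|=1}\sum_{j\le n}|z_j'u|^3. \tag{1.5}$$
When the series condition fails, we have only the upper and lower bounds of Theorem 3.1, which need not match. Examples 2.1, 3.1 and 3.2 show that the limits stated in Theorems 2.5, 2.6 and 3.2 of Arcones (1998) need additional hypotheses.

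Several of our tools are borrowed. The use of convexity follows Pollard (1991), and conditioning on the signs is in the spirit of Kiefer (1967). Equation (1.3) and its almost sure version are analogues of the $K$-function of Klass (1976). Iterated logarithms of the Gram matrix occur in the LIL for matrix normalized sums (Koval (2002), Mokkadem and Pelletier (2007)). Limit sets of Poisson type occur for tail empirical processes (Deheuvels and Mason (1990)). Our series condition, and the treatment of the two largest terms in Lemma 3.3, are adapted from Arcones (1998).

We write $\epsilon_j=\operatorname{sign}(U_j)$ and $\phi(y)=e^y-1-y$. Sums run over the $j\le n$ with $x_j\neq0$. The matrix $\sum z_jz_j'$ is the identity, so $\sum|z_j|^2=p$. The letter $C$ stands for constants that do not depend on $n$. Terms $o(\cdot)$ and $O(\cdot)$ are uniform in $j$, and in the vectors $t,\theta,\xi$ on bounded sets.

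## 2. The weak representation for general designs

In this section the $x_j$ may depend on $n$. We need two assumptions.

**(C.1)** $P\{U\le x\}=1/2+fx+o(|x|^{3/2})$ as $x\to0$, for some $f>0$.

**(C.2)** $V_n$ is invertible for large $n$, and $d_n\to0$.

They are weaker than (A.1)–(A.3); in particular, $U$ need not have a density. Rescaling the errors does not change $R_n$, so in all proofs we take $2f=1$. Then an interval of length $l$ contained in $[-x,x]$ has probability $l/2+o(x^{3/2})$, and $S_n+R_n$ minimizes $\sum|U_j-z_j't|$. Put
$$\chi_j(s)=1\{U_j\le s\}-1\{U_j\le0\},\qquad W_n(t)=\sum z_j\big(z_j't-2\chi_j(z_j't)\big). \tag{2.1}$$

Here is the idea. The remainder is close to $W_n(S_n)$. The $j$-th term of $W_n$ is a compensated jump of size $2|z_j|$, which occurs with probability of order $|z_j|$. Small jumps act through their variance and large jumps through their mean. Equation (1.3) balances the two.

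The solution $\rho=\rho_n$ of (1.3) is unique, because $\rho^{-2}\sum|z_j|^2\min(|z_j|,\rho)$ decreases strictly from $\infty$ to $0$. Also $\rho^2\le a_n^{-2}\le pd_n\to0$. From (1.3) and the Cauchy-Schwarz inequality,
$$\sum_{|z_j|\le\rho}|z_j|^3\le\rho^2,\qquad \sum_{|z_j|>\rho}|z_j|^2\le\rho,\qquad \sum|z_j|^{5/2}\le(p^{1/2}+1)\rho. \tag{2.2}$$

Let $q_j=\rho^{-2}|z_j|^2\min(|z_j|,\rho)$. Let $\mu_n$ be the probability measure on the compact space $\mathbb S^{p-1}\times[0,\infty]$ with mass $q_j$ at $(z_j/|z_j|,|z_j|/\rho)$. For any probability measure $\mu$ on this space, define
$$\psi_\mu(\theta,t)=\int|u't|\,\omega\big(r,\operatorname{sign}(u't)\,u'\theta\big)\,\mu(du,dr),\qquad \omega(r,y)=\frac{\phi(-2iry)}{2\min(r,r^2)},$$
with $\omega(0,y)=-y^2$ and $\omega(\infty,y)=iy$. The integrand is jointly continuous, and
$$\psi_{\mu_n}(\theta,t)=\tfrac12\sum|z_j't|\,\phi\big(-2i\operatorname{sign}(z_j't)\,z_j'\theta/\rho\big). \tag{2.3}$$
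For each $t$, $\psi_\mu(\cdot,t)$ is a Lévy-Khintchine exponent. Mass at $r=0$ gives its Gaussian part, and mass at $r=\infty$ gives a drift. Let $Q_\mu$ be the law of a pair $(g,Z)$ in which $g$ is standard normal in $\mathbb R^p$ and
$$E[e^{i\theta'Z}\mid g]=\exp\psi_\mu(\theta,g).$$

The first lemma replaces the usual count of exactly fitted observations.

**LEMMA 2.1.** *Suppose that no $U_j$ is zero. Let $w\in\mathbb R^p$ and $\eta>0$. If $|W_n(t)-w|<\eta$ whenever $|t-S_n-w|=\eta$, then $|R_n-w|\le\eta$.*

PROOF. The convex function $G(t)=\sum|U_j-z_j't|$ has the subgradient
$$\Psi(t)=\sum z_j(2\chi_j(z_j't)-\epsilon_j)=t-S_n-W_n(t).$$
Suppose that $R_n-w=su$ with $|u|=1$ and $s>\eta$. At $t=S_n+w+\eta u$ we have $u'\Psi(t)>0$. Hence $G(S_n+R_n)\ge G(t)+(s-\eta)u'\Psi(t)>G(t)$, a contradiction. □

Let $E_\epsilon$ denote expectation given the signs, under which the errors remain independent. Put
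$$J=\{j:|z_j|\le\rho^{3/4}\},\qquad H=\sum_{j\notin J}z_jz_j',\qquad X(t)=-2\sum_{j\in J}z_j\big(\chi_j(z_j't)-E_\epsilon\chi_j(z_j't)\big).$$
By (2.2), for large $n$,
$$\|H\|\le\rho,\qquad \sum_{j\notin J}|z_j|\le\rho^{1/4},\qquad \sum_{j\in J}|z_j|^4\le2\rho^{5/2},\qquad \max_{j\in J}q_j\le\rho^{1/2}. \tag{2.4}$$

**LEMMA 2.2.** *Under* (C.1) *and* (C.2), $\sup_{|t|\le T}|W_n(t)-Ht-X(t)|=o_P(\rho)$ *for each $T<\infty$.*

PROOF. By (2.4), with probability tending to one, $\chi_j(z_j't)=0$ for all $j\notin J$ and $|t|\le T$. By (C.1), $2E_\epsilon\chi_j(s)=s+\epsilon_j|s|+o(|s|^{3/2})$. On that event, (2.2) therefore gives
$$W_n(t)-Ht-X(t)=-\sum_{j\in J}\epsilon_jz_j|z_j't|+o(\rho).$$
The contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) states that $E\sup_v|\sum\epsilon_j\varphi_j(v_j)|\le2E\sup_v|\sum\epsilon_jv_j|$ when the $\varphi_j$ are contractions vanishing at zero and $v$ ranges over a bounded set. Applying it to each coordinate,
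$$E\sup_{|t|\le T}\Big|\sum_{j\in J}\epsilon_jz_j|z_j't|\Big|\le2pT\Big(\sum_{j\in J}|z_j|^4\Big)^{1/2}=o(\rho).\qquad\square$$

**LEMMA 2.3.** *Under* (C.1) *and* (C.2), $\sup_{|v|\le M}|W_n(S_n+\rho v)-W_n(S_n)|=o_P(\rho)$ *for each $M<\infty$.*

PROOF. Since $S_n=O_P(1)$, we may condition on signs with $|S_n|\le T$. Let $I_j$ be conditionally independent indicators with $\pi_j=E_\epsilon I_j=o(|z_j|)$, and let $|y_j|\le|z_j|$. By (2.2),
$$E_\epsilon\Big|\sum y_j(I_j-\pi_j)\Big|\le\Big(\sum_{|z_j|\le\rho}|z_j|^2\pi_j\Big)^{1/2}+2\sum_{|z_j|>\rho}|z_j|\pi_j=o(\rho). \tag{2.5}$$
For fixed $v$, this applies to $I_j=|\chi_j(z_j'(S_n+\rho v))-\chi_j(z_j'S_n)|$. It gives $X(S_n+\rho v)-X(S_n)=o_P(\rho)$. By Lemma 2.2 and $\|H\|\le\rho$, the same holds for $W_n$.

If $|\tilde v-v|\le\eta$, then
$$|W_n(S_n+\rho\tilde v)-W_n(S_n+\rho v)|\le\eta\rho+2\sum|z_j|\,1\{|U_j-z_j'(S_n+\rho v)|\le\eta\rho|z_j|\}.$$
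These indicators have conditional means at most $2\eta\rho|z_j|+o(|z_j|^{3/2})$. By (2.2) and (2.5), the right side is at most $(1+4p)\eta\rho+o_P(\rho)$. Take a finite $\eta$-net of $\{|v|\le M\}$ and let $\eta\to0$. □

**LEMMA 2.4.** *Under* (C.1) *and* (C.2), *for each $\theta$,*
$$E_\epsilon\exp(i\theta'W_n(S_n)/\rho)-\exp\psi_{\mu_n}(\theta,S_n)\xrightarrow{P}0 .$$

PROOF. The vector $S_n$ is a function of the signs. By Lemma 2.2, it is enough to show that $E_\epsilon\exp(i\theta'(Ht+X(t))/\rho)-\exp\psi_{\mu_n}(\theta,t)$ tends to zero in probability, uniformly in $|t|\le T$. Put
$$y_j=-2\operatorname{sign}(z_j't)z_j'\theta/\rho,\qquad \pi_j=E_\epsilon|\chi_j(z_j't)|=(\epsilon_jz_j't)^++o(|z_j|).$$
Both $|e^{iy_j}-1|^2$ and $|\phi(iy_j)|$ are at most $Cq_j/|z_j|$. Since $|e^w-1-w|\le|w|^2/2$ for $\operatorname{Re}w\le0$,
$$E_\epsilon e^{i\theta'X(t)/\rho}=\prod_{j\in J}\big(1+\pi_j(e^{iy_j}-1)\big)e^{-i\pi_jy_j}=\exp\Big(\sum_{j\in J}\pi_j\phi(iy_j)\Big)+O(d_n).$$
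Up to $o(1)$, the last exponent equals
$$\sum_{j\in J}(\epsilon_jz_j't)^+\phi(-2i\epsilon_jz_j'\theta/\rho).$$
Its terms are independent, vanish at $t=0$, and have Lipschitz constants $Cq_j$ in $t$. We have $\sum q_j=1$ and $\sum_Jq_j^2\to0$. By Chebyshev's inequality and a finite net, the sum is uniformly within $o_P(1)$ of its mean, which is $\frac12\sum_J|z_j't|\phi(iy_j)$. Finally, (2.4) gives
$$\tfrac12\sum_{j\notin J}|z_j't|\phi(iy_j)=i\theta'Ht/\rho+O(\rho^{1/4}).$$
Now compare with (2.3). □

**LEMMA 2.5.** *For every $\mu$, $Q_\mu\{Z=0\}=0$.*

PROOF. By Fubini's theorem, $\mu\{u'v=0\}=0$ for almost every unit vector $v$. Fix such a $v$. Given $g=sv$, $s>0$, the variable $v'Z$ is distributed as the value at time $s$ of the Lévy process with exponent $\lambda\mapsto\psi_\mu(\lambda v,v)$. A Lévy process with a Gaussian part or an infinite Lévy measure has no atoms at positive times (Sato (1999), Theorem 27.4).

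In the remaining case $\mu\{r=0\}=0$, and the process is $cs-N_s$. Here $N$ is a compound Poisson process, possibly zero, and
$$c=\int\frac{(u'v)^2}{\min(r,1)}\,d\mu\in(0,\infty).$$
The atoms of $N_s$ lie in a countable set that does not depend on $s$. So $P\{N_s=cs\}=0$ for all but countably many $s$. As $|g|$ has a density and is independent of $g/|g|$, the lemma follows. □

**THEOREM 2.1.** *Assume* (C.1) *and* (C.2).

(i) *Both $|R_n|/\rho_n$ and $\rho_n/|R_n|$ are bounded in probability.*

(ii) *Along any subsequence on which $\mu_n\to\mu$ weakly, $(S_n,R_n/\rho_n)$ converges in distribution to $Q_\mu$.*

(iii) *The whole sequence $(S_n,R_n/\rho_n)$ converges in distribution if and only if* (2.3) *converges for all $\theta$ and $t$.*

(iv) *Every $Q_\mu$ is the limit for some triangular design satisfying* (C.2).

PROOF. If $\mu_n\to\mu$, then $\psi_{\mu_n}\to\psi_\mu$ locally uniformly. Since $S_n$ is asymptotically standard normal, Lemma 2.4 gives
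$$E\exp\big(i\xi'S_n+i\theta'W_n(S_n)/\rho\big)\to E\exp\big(i\xi'g+\psi_\mu(\theta,g)\big).$$
In particular $W_n(S_n)=O_P(\rho)$. Apply Lemma 2.1 with $w=W_n(S_n)$ and radius $\eta\rho$, for arbitrary $\eta>0$. By Lemma 2.3,
$$R_n=W_n(S_n)+o_P(\rho_n).$$
This proves (ii). By compactness, every subsequence has a further subsequence to which (ii) applies. With Lemma 2.5, this proves (i). It also proves (iii), since $Q_\mu$ and the continuous function $\psi_\mu$ determine each other.

For (iv), a diagonal argument reduces us to a measure $\mu$ with finitely many masses $m_i$ at points $(u_i,r_i)$, $0<r_i<\infty$. For small $\delta$, take $[m_i/(\delta r_i^2\min(r_i,1))]$ rows equal to $\delta r_iu_i$. They contribute $O(\delta)$ to $\sum x_jx_j'$. Complete this matrix to the identity with rows of length at most $\delta^3$. As $\delta\to0$, we get $\rho_n/\delta\to1$ and $\mu_n\to\mu$. □

We can now say exactly when the classical limit holds. Put
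$$B_n(t)=2a_n^2\sum|z_j't|\,z_jz_j'.$$

**COROLLARY 2.1.** *Assume* (C.1), (C.2) *and $B_n(t)\to B(t)$ for each $t$. Let $g,\tilde g$ be independent standard normal vectors. Then $(S_n,a_nR_n)$ converges in distribution to $(g,B(g)^{1/2}\tilde g)$ if and only if*
$$a_n^2\sum|z_j|^31\{a_n|z_j|>\tau\}\to0\quad\text{for each }\tau>0. \tag{2.6}$$

PROOF. Under (2.6), $a_n^2\sum|z_j|^2\min(|z_j|,\kappa/a_n)\to1$ for each $\kappa>0$. Hence $a_n\rho_n\to1$, and $\mu_n\{r>\tau\}\to0$ for each $\tau>0$. So $\psi_{\mu_n}(\theta,t)\to-\theta'B(t)\theta/2$, and Theorem 2.1 applies.

Conversely, pass to a subsequence with $\mu_n\to\mu$ and $a_n\rho_n\to\kappa\le1$. Then $\psi_\mu(\kappa\theta,t)=-\theta'B(t)\theta/2$. Since $E\operatorname{tr}B(g)=2(2/\pi)^{1/2}$, we have $\kappa>0$. By uniqueness of the Lévy-Khintchine representation, $\mu$ is carried by $\{r=0\}$. Thus $B(t)=2\kappa^2\int|u't|uu'\,d\mu$, and the trace identity forces $\kappa=1$. For $\tau\le1$ we obtain
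$$a_n^2\sum|z_j|^31\{a_n|z_j|\le\tau\}\ge(a_n\rho_n)^2\mu_n\{r\le\tau\}\to1.\qquad\square$$

*Example 2.1.* Let $p=1$ and $x_j=j^{-\gamma}$, with $1/3<\gamma<1/2$. Put $\alpha=(1-\gamma)/\gamma\in(1,2)$ and $m=V_n^{1/(1-\gamma)}$. Then $mz_j=(j/m)^{-\gamma}$ and $n/m\to\infty$. Passing from Riemann sums to integrals, $m\rho_n$ has a positive finite limit, and
$$\psi_{\mu_n}(m\rho_n\theta,t)\to\frac{|t|}2\int_0^\infty y^{-\gamma}\phi\big(-2i\operatorname{sign}(t)\theta y^{-\gamma}\big)\,dy .$$
The limit is positively homogeneous of degree $\alpha$ in $\theta$. Hence $mR_n$ converges in distribution to $\operatorname{sign}(g)|g|^{1/\alpha}\zeta$, where $\zeta$ is $\alpha$-stable and independent of $g$. For $\gamma=2/5$ the exact rate is $n^{-1/6}$, while $a_n^{-1}$ is of order $n^{-3/20}$.

The sum in (A.4) is here $O(V_n^{\alpha/2-1})$. So (A.4) holds although $a_nR_n\to0$ in probability. In Theorems 2.5 and 2.6 of Arcones (1998) it has to be strengthened to (2.6).

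## 3. The strong representation for general designs

Now $\{x_j\}$ is a single sequence. Let $D_n=\det V_n^2$ and $L_n=\log\log D_n$. For $m\le n$, the eigenvalues of $V_m^{-1}V_n^2V_m^{-1}$ are at least one and have product $D_n/D_m$. Therefore
$$V_m^2\le V_n^2\le(D_n/D_m)V_m^2,\qquad (D_m/D_n)^{1/2}|z_{m,j}|\le|z_{n,j}|\le|z_{m,j}|. \tag{3.1}$$
Under (C.2) it follows that $D_n\to\infty$. Also $D_{n-1}/D_n=1-|z_{n,n}|^2\to1$, so $L_n\le\log n$ for large $n$. We use two more assumptions.

**(C.3)** $L_n^{1/2}d_n\to0$.

**(C.4)** There are integers $m_1<m_2<\cdots$ such that $V_{m_{k+1}}^2\ge2V_{m_k}^2$ for large $k$, and $L_{m_k}/\log k\to1$.

Condition (C.4) is needed only for lower bounds. It holds whenever $V_n$ has bounded condition number, and so always for $p=1$: take $m_k=\min\{n:D_n\ge M^k\}$ with $M$ large. It holds for the polynomial design $x_j=(1,j,\dots,j^{p-1})'$, with $m_k=M^k$.

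We first state bounds that need nothing else. Let $b_n^*$ be the positive solution of
$$\sum|z_j|^2\min(|z_j|,b)=L_n^{1/2}b^2.$$

**THEOREM 3.1.** *Under* (C.1)–(C.3),
$$|R_n|=O\big(a_n^{-1}L_n^{3/4}+d_nL_n\big)\quad a.s.$$
*If* (C.4) *also holds, then $\limsup_n|R_n|/(L_nb_n^*)>0$ a.s.*

Arcones (1998) obtains this upper bound with $\log n$ in place of $L_n$, both in the hypothesis and in the conclusion. Our bound is $O(d_n^{1/2}L_n^{3/4})$, against $O(d_n^{1/2}(\log n)^{3/4})$ in Babu (1989).

For the exact result we separate small and large rows. Given integers $n_1<n_2<\cdots$, let $\bar n$ be the first $n_k\ge n$. We say that these integers and positive numbers $b_n$ form a *scheme* if
$$\sum|z_j|^2\min(|z_j|,b_n)=O(L_n^{1/2}b_n^2),\qquad L_n^{1/2}b_n\to0, \tag{3.2}$$
$$D_{\bar n}\asymp D_n,\qquad b_{\bar n}\asymp b_n,\qquad \liminf_k L_{n_k}/\log k\ge1. \tag{3.3}$$

This does not restrict the design. Under (C.2) and (C.3), each of the sequences
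$$b_n^*\ \le\ a_n^{-1}L_n^{-1/4}\ \le\ \max(a_n^{-1}L_n^{-1/4},d_n) \tag{3.4}$$
is part of a scheme. Indeed, (3.2) follows from the definitions and $a_n^{-2}\le pd_n$. Next, $b_nD_n^2$ is eventually nondecreasing. To see this, let $m\le n$ be large and $\kappa=D_m/D_n$. Then $L_n\le L_m/\kappa$, and (3.1) gives $a_n^{-1}\ge\kappa^{3/4}a_m^{-1}$, $d_n\ge\kappa^{1/2}d_m$ and
$$\sum|z_{n,j}|^2\min(|z_{n,j}|,\kappa^2b_m^*)\ge\kappa^3L_m^{1/2}(b_m^*)^2\ge L_n^{1/2}(\kappa^2b_m^*)^2 .$$
Finally, let the $n_k$ be the right endpoints of the nonempty sets $\{n:2^i\le b_nD_n^3<2^{i+1}\}$, $i$ large. On each such set, $D_n$ and $b_nD_n^2$ vary by a factor of at most two, and $k\le C\log D_{n_k}$. This gives (3.3).

Fix a scheme and put
$$c_n=L_nb_n,\qquad J_n=\{j\le n:|z_{\bar n,j}|\le b_{\bar n}\},\qquad J_n^*=\{j\le n:|z_{\bar n,j}|>c_{\bar n}\}.$$
Define
$$\Lambda_n(\theta,t)=\frac1{2L_n^{1/2}}\sum_{j\in J_n}|z_j't|\,\phi\big(-2\operatorname{sign}(z_j't)z_j'\theta/b_n\big),\qquad H_n=\frac1{L_n^{1/2}b_n}\sum_{j\in J_n^*}z_jz_j',$$
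$$\Gamma_n(t,w)=\tfrac12|t|^2+\sup_\theta\big(\theta'w-\Lambda_n(\theta,t)\big),\qquad K_n=\{(t,w+H_nt):\Gamma_n(t,w)\le1\}.$$
The condition on the large rows, modelled on (A.12), is
$$\sum_k\Delta_{n_k}(r)<\infty,\qquad\text{where }\ \Delta_n(r)=L_n^{1/2}\sum_{|z_j|>b_n}|z_j|\exp(-rc_n/|z_j|). \tag{3.5}$$
It is void when $b_n\ge d_n$.

**THEOREM 3.2.** *Assume* (C.1)–(C.3), *fix a scheme, and let $Z_n=(S_n/L_n^{1/2},R_n/c_n)$.*

(i) *If* (3.5) *holds for some $r>0$, then $R_n=O(c_n)$ a.s.*

(ii) *If* (3.5) *holds for every $r>0$, then $\operatorname{dist}(Z_n,K_n)\to0$ a.s.*

(iii) *If* (3.5) *holds for every $r>0$ and* (C.4) *holds, then $\liminf_n|Z_n-y_n|=0$ a.s. for every nonrandom sequence $y_n\in K_n$.*

Under the hypotheses of (iii), if $K_n$ converges in the Hausdorff metric, its limit is the limit set of $Z_n$. Convergence is not needed for an exact rate. If $\gamma_n=\max\{|w|:(t,w)\in K_n\}$ stays away from zero, then $\limsup|R_n|/(c_n\gamma_n)=1$ a.s.

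**COROLLARY 3.1.** *Assume* (C.1)–(C.4). *Suppose that* (3.5) *holds for every $r>0$ in a scheme with $b_n=a_n^{-1}L_n^{-1/4}$, and that*
$$a_n^2\sum|z_j|^31\{|z_j|>\tau b_n\}\to0\quad\text{for each }\tau>0. \tag{3.6}$$
*Then* (1.5) *holds. In particular,* (1.5) *holds under* (C.1), (C.2), (C.4) *and $a_nd_nL_n^{1/4}\to0$.*

For $x_j=1$ this is the law of Kiefer (1967). The next corollary shows that the third moment in Arcones (1996) cannot be dispensed with.

**COROLLARY 3.2.** *Assume* (C.1). *Let the $x_j$ be i.i.d. and independent of the errors, with $E[x_1x_1']$ invertible and $E[|x_1|^2\log\log(3+|x_1|)]<\infty$. Then*
$$\limsup_{n\to\infty}\frac{n^{1/4}|R_n|}{(2\log\log n)^{3/4}}=\frac2{3^{3/4}}\sup_{u\ne0}\frac{(E|x_1'u|^3)^{1/2}}{(E|x_1'u|^2)^{3/4}}\quad a.s.,$$
*whether the right side is finite or infinite.*

In the lemmas below, (C.1)–(C.3) hold and a scheme is fixed. We drop the index from $L,b,c$ when it is clear. By (3.1) and (3.3), $|z_j|\le Cb$ on $J_n$ and $|z_j|\ge b/C$ off $J_n$. So (3.2) and (C.3) give
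$$\sum_{J_n}|z_j|^3\le CL^{1/2}b^2,\quad \sum_{j\notin J_n}|z_j|^2\le CL^{1/2}b,\quad \sum_{j\notin J_n}|z_j|\le CL^{1/2},\quad L^{3/4}\sum|z_j|^{5/2}\le Cc. \tag{3.7}$$
Hence $H_n$ is bounded. On bounded sets, uniformly in $n$, $\Lambda_n$ is bounded, is Lipschitz in $(\theta,t)$, and has bounded second derivatives in $\theta$. In particular the sets $\{\Gamma_n\le1\}$ are uniformly bounded. Since $\Lambda_n$ is positively homogeneous in $t$,
$$\Gamma_n(\kappa t,\kappa w)\le\kappa\,\Gamma_n(t,w),\qquad 0<\kappa\le1. \tag{3.8}$$
With $\bar\chi_j=\chi_j-E\chi_j$, put
$$s_n=S_n/L^{1/2},\qquad w_n(t)=-\frac2c\sum_{j\in J_n}z_j\bar\chi_j(L^{1/2}z_j't).$$

We will often use the following reduction. Let $n_{k-1}<n\le N=n_k$. Then $z_{n,j}=A_nz_{N,j}$, where $A_n=V_n^{-1}V_N$ and its inverse are bounded. Moreover $L_n/L_N\to1$, $J_n=J_N\cap[1,n]$ and $J_n^*=J_N^*\cap[1,n]$. Thus, up to bounded linear changes of the argument and of the value, the sums at time $n$ are partial sums of the sums at time $N$.

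**LEMMA 3.1.** *Let $G\subset\{1,\dots,N\}$, with $|z_j|\le h$ on $G$, where $z_j=z_{N,j}$. For $t_0\in\mathbb R^p$ and $\delta>0$, let $\pi_j=P\{|U-z_j't_0|\le\delta|z_j|\}$ and*
$$X=\max_{n\le N}\sup_{|t-t_0|\le\delta}\Big|\sum_{j\in G,\,j\le n}z_j\big(\bar\chi_j(z_j't)-\bar\chi_j(z_j't_0)\big)\Big|.$$
*Then, for $\lambda>0$ and a constant $C$ that depends only on $p$,*
$$Ee^{\lambda X}\le2\exp\Big(C\lambda^2e^{C\lambda^2h^2}\sum_G\pi_j|z_j|^2\Big).$$

PROOF. By symmetrization, $Ee^{\lambda X}\le Ee^{2\lambda\tilde X}$, where $\tilde X$ is formed from the uncentered terms multiplied by new independent signs. Fix the errors, and let
$$\Sigma^2=\sum_G|z_j|^21\{|U_j-z_j't_0|\le\delta|z_j|\}.$$
Only the indices counted in $\Sigma^2$ contribute to $\tilde X$. The sets $\{j:j\le n,\ U_j\le z_j't\}$ form a VC class with index bounded in terms of $p$. For any probability measure, such a class is covered by $(C/\eta)^C$ balls of radius $\eta$ in $L_2$ (van der Vaart and Wellner (1996), Theorem 2.6.4).

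The subgaussian norm of the supremum of a Rademacher process is at most a multiple of its entropy integral (*ibid.*, Corollary 2.2.5 and Lemma 2.2.7). Applied to each coordinate, this gives $E[\exp(\tilde X^2/(C\Sigma)^2)\mid U_1,\dots,U_N]\le2$. Since $2\lambda\tilde X\le\tilde X^2/(C\Sigma)^2+C^2\lambda^2\Sigma^2$, we get $Ee^{\lambda X}\le2Ee^{C^2\lambda^2\Sigma^2}$. Conclude by independence and $e^x-1\le xe^x$. □

**LEMMA 3.2.** *With probability one, for each $T$, $\sup_{|t|\le T}|w_n(t)|=O(1)$ and*
$$\lim_{\delta\to0}\limsup_n\sup_{|s|,|t|\le T,\ |s-t|\le\delta}|w_n(s)-w_n(t)|=0.$$

PROOF. At time $N=n_k$, apply Lemma 3.1 to $G=J_N$ and the ball with center $L^{1/2}t_0$ and radius $L^{1/2}\delta$. By (C.1) and (C.3), $\pi_j\le2\delta L^{1/2}|z_j|$ for large $k$. With $\lambda=M/b$, (3.7) gives
$$P\{X>\eta c\}\le2\exp\big(-(M\eta-C_M\delta)L\big).$$
By (3.3), this is summable in $k$ when $M\eta-C_M\delta\ge2$. For the first claim take $t_0=0$, $M=1$ and $\eta$ large. For the second, given $\eta$, take $M=3/\eta$, $\delta=1/C_M$ and a finite $\delta/2$-net of centers. The Borel-Cantelli lemma and the reduction above complete the proof. □

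**LEMMA 3.3.** *If* (3.5) *holds for a given $r$, then for each $T$,*
$$\limsup_n\sup_{|t|\le T}\big|c^{-1}W_n(L^{1/2}t)-w_n(t)-H_nt\big|\le C_T(r+r^{1/2})\quad a.s.,$$
*where $C_T$ does not depend on $r$.*

PROOF. For $j\notin J_n^*$, replace $L^{1/2}z_j't$ in (2.1) by $2E\chi_j(L^{1/2}z_j't)$. By (C.1) and (3.7), the total error is $o(c)$. It remains to bound
$$\sum_{j\notin J_n\cup J_n^*}z_j\bar\chi_j(L^{1/2}z_j't)+\sum_{j\in J_n^*}z_j\chi_j(L^{1/2}z_j't).$$
After enlarging $T$, we may bound instead the partial sums of this expression at time $N=n_k$.

Let $\Delta=\Delta_N(r)$. If $\Delta=0$ the sums are empty. Otherwise put $h=2rc/\log(1/\Delta)$, which is less than $c$ for large $k$. Let
$$G_1=\{j:b<|z_j|\le h\},\qquad G_2=\{j:|z_j|>\max(b,h)\}\supset J_N^*.$$
Call $j$ active if $|U_j|\le TL^{1/2}|z_j|$. This has probability $\pi_j\le2TL^{1/2}|z_j|$. By the definition of $\Delta$,
$$\sum_{G_2}\pi_j\le2T\Delta^{1/2},\qquad \sum_{j\in G_2,\ |z_j|>rc}\pi_j\le2eT\Delta.$$
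So, outside an event of probability $C\Delta$, at most one index in $G_2$ is active, and it has $|z_j|\le rc$. The expectations of the terms in $G_2\setminus J_N^*$ add up to at most $2Tc\Delta^{1/2}=o(c)$.

By (3.7), $\sum_{G_1}\pi_j|z_j|^2\le Chc$. Let $\eta=\min(1,r^{1/2})$. Lemma 3.1, applied to $G_1$ with $t_0=0$, $\delta=TL^{1/2}$ and $\lambda=\eta/h$, gives $Ee^{\lambda X}\le2e^{C_1\lambda\eta c}$. Hence
$$P\{X>(C_1\eta+2r/\eta)c\}\le2e^{-2rc/h}=2\Delta.$$
Apply (3.5) and the Borel-Cantelli lemma. □

**LEMMA 3.4.** *With probability one, for each $M$,*
$$\limsup_n\sup_{|\theta|\le M}\Big(\tfrac12|s_n|^2+\theta'w_n(s_n)-\Lambda_n(\theta,s_n)\Big)\le1.$$

PROOF. Let $\epsilon$ be a random variable with $|\epsilon|\le1$, and let $I$ be an indicator with mean $\pi$. For small $\alpha$,
$$Ee^{\alpha\epsilon+yI}=Ee^{\alpha\epsilon}\cdot\big(1+\pi(e^y-1)(1+O(\alpha))\big).$$
So, for small $\alpha,\pi$ and bounded $y$,
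$$\log Ee^{\alpha\epsilon+y(I-\pi)}=\alpha E\epsilon+\tfrac12\alpha^2\operatorname{Var}\epsilon+\pi\phi(y)+O(|\alpha|^3+\pi|\alpha y|+\pi^2y^2). \tag{3.9}$$
Use this with $\epsilon_j$, $I_j=|\chi_j(L^{1/2}z_j't)|$ and
$$\alpha_j=L^{1/2}z_j'\xi,\qquad y_j=-2\operatorname{sign}(z_j't)\,b^{-1}z_j'\theta\,1\{j\in J_n\},\qquad \pi_j=\tfrac12L^{1/2}|z_j't|+o(L^{1/2}|z_j|). \tag{3.10}$$
By (3.7), $\sum\pi_jy_j^2\le CL$, and the errors in (3.9) add up to $O(L^{3/2}(d_n+b))=o(L)$. Hence
$$L^{-1}\log E\exp\big(L(\xi's_n+\theta'w_n(t))\big)=\tfrac12|\xi|^2+\Lambda_n(\theta,t)+o(1). \tag{3.11}$$

Fix $(\xi,\theta,t)$, and form the terms $\alpha_j\epsilon_j+y_j(I_j-\pi_j)$ at time $N=n_k$. For $n_{k-1}<n\le N$, their $n$-th partial sum is $T_n=L_n(\xi_n's_n+\theta_n'w_n(t_n))$, where
$$A_n'\xi_n=(L_N/L_n)^{1/2}\xi,\qquad A_n't_n=(L_N/L_n)^{1/2}t,\qquad A_n'\theta_n=(b_n/b_N)\theta.$$
By Doob's inequality, the martingale $e^{T_n}/Ee^{T_n}$ exceeds $e^{(1+\eta)L_N}$ with probability at most $e^{-(1+\eta)L_N}$. This is summable for each $\eta>0$. So, almost surely, for all rational $(\xi,\theta,t)$,
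$$\limsup_n\Big(\xi_n's_n+\theta_n'w_n(t_n)-\tfrac12|\xi_n|^2-\Lambda_n(\theta_n,t_n)\Big)\le1.$$
The case $\theta=0$ shows that $s_n$ is bounded. The changes of variables and their inverses are bounded. By Lemma 3.2 and finite nets, the inequality therefore holds uniformly for $(\xi_n,\theta_n,t_n)$ in bounded sets. Take $\xi_n=t_n=s_n$. □

**LEMMA 3.5.** *Let $0<\eta\le1$ and $\ell\le1+\eta$. Suppose that $\frac12|t|^2+\theta'w-\Lambda_n(\theta,t)\le\ell$ for all $|\theta|\le2/\eta$. Then, for some $|\theta_0|\le2/\eta$, the vector $\tilde w=\nabla_\theta\Lambda_n(\theta_0,t)$ satisfies $|\tilde w-w|\le4\eta$ and $\Gamma_n(t,\tilde w)\le\ell$. Moreover, $(t,w)$ is within $C\eta$ of $\{\Gamma_n\le1\}$.*

PROOF. The concave function $\theta'w-\Lambda_n(\theta,t)-\eta^2|\theta|^2$ vanishes at zero and is negative for $|\theta|=2/\eta$. So it has an interior maximizer $\theta_0$, at which $\tilde w=w-2\eta^2\theta_0$. Then
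$$\Gamma_n(t,\tilde w)=\tfrac12|t|^2+\theta_0'\tilde w-\Lambda_n(\theta_0,t)\le\ell.$$
The last claim follows from (3.8) with $\kappa=1/(1+\eta)$. □

The same proof applies to any functions $\tilde\Lambda_n$ that are convex and differentiable in $\theta$, zero at $\theta=0$, positively homogeneous in $t$ and locally uniformly bounded. Using it in both directions, with $\tilde\Gamma_n$ defined from $\tilde\Lambda_n$ and with $d_H$ the Hausdorff distance, we get
$$\Lambda_n-\tilde\Lambda_n\to0\ \text{locally uniformly}\quad\Longrightarrow\quad d_H\big(\{\Gamma_n\le1\},\{\tilde\Gamma_n\le1\}\big)\to0. \tag{3.12}$$

We turn to lower bounds. Early observations may carry most of the variance of $w_n$, so they cannot be discarded. As in the LIL for Brownian motion at the origin, we use instead the fact that their errors are examined on ever smaller scales.

**LEMMA 3.6.** *Assume also* (C.4). *Let $T\ge0$, and let $t_n,v_n$ be nonrandom vectors with*
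$$\limsup_n\Big(\Gamma_n(t_n,v_n)+TL^{-1/2}\sum_{j\notin J_n}|z_j|\Big)<1.$$
*With probability one, there is a subsequence along which $s_n-t_n\to0$, $w_n(t_n)-v_n\to0$, and $|U_j|>TL^{1/2}|z_j|$ for all $j\le n$ outside $J_n$.*

PROOF. Choose $\kappa<1$ larger than the limit superior, and $\gamma>1$ with $\gamma\kappa<1$. Let $m(k)=m_{[k^\gamma]}$. At stage $k$ we take $n=m(k)$, so $L\sim\gamma\log k$. We consider only large $k$, and call $j$ old if $j\le m(k-1)$. By (C.4), $V_{m(k-1)}^2\le k^{-10}V_n^2$. Hence
$$|z_j|\le k^{-5}|z_{m(k-1),j}|\ \text{ for old }j,\qquad \sum_{j\text{ old}}|z_j|^2\le pk^{-10}.$$
Let $\delta_{kj}=k^{-2}|z_{m(k),j}|$. Let $\mathcal F_k$ be generated by the variables $U_j1\{|U_j|>\delta_{kj}\}$, $j\le m(k)$. These $\sigma$-fields increase with $k$. Put $\tilde\epsilon_j=\epsilon_j1\{|U_j|>\delta_{kj}\}$ and
$$I_j=\begin{cases}|\chi_j(L^{1/2}z_j't_n)|\,1\{|U_j|>\delta_{kj}\},&j\in J_n,\\ 1\{\delta_{kj}<|U_j|\le TL^{1/2}|z_j|\},&j\notin J_n.\end{cases}$$
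With $\pi_j=EI_j$, define the $\mathcal F_k$-measurable vector
$$X_k=\Big(L^{-1/2}\sum_{j\in J_n,\ j\text{ not old}}\tilde\epsilon_jz_j,\ \ -\frac2c\sum_{j\in J_n}\operatorname{sign}(z_j't_n)z_j(I_j-\pi_j)\Big).$$

*Step 1: the omitted terms.* The indices omitted from the first component have $\sum|z_j|^2=o(1)$, by (3.7). By Hoeffding's inequality, their contribution to $s_n$ exceeds a given $\eta>0$ with probability $O(e^{-2L})$. Next, $E\sum|z_j|1\{|U_j|\le\delta_{kj}\}\le Ck^{-2}$. The second component differs from $w_n(t_n)$ by a centered sum with second moment at most $Cc^{-2}\sum_{J_n}|z_j|^2\delta_{kj}\le Ck^{-2}$. Finally, the probability that $|U_j|\le\delta_{kj}$ for some $j\notin J_n$ is at most $Ck^{-2}L^{1/2}$.

All these bounds are summable. So it suffices to prove that, for each $\eta\in(0,1)$, infinitely many of the events
$$E_k=\{|X_k-(t_n,v_n)|\le5\eta\}\cap\{I_j=0\text{ for all }j\notin J_n\}$$
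occur almost surely.

*Step 2: conditional transforms.* Given $\mathcal F_{k-1}$, the errors are independent. Let $\tilde\pi_j=E[I_j\mid\mathcal F_{k-1}]$, which equals $\pi_j$ unless $j$ is old. For old $j$, $I_j=1$ implies $|U_j|\le CL^{1/2}k^{-3}\delta_{k-1,j}$. Therefore
$$\tilde\pi_j=\frac{\pi_j\,1\{|U_j|\le\delta_{k-1,j}\}}{P\{|U|\le\delta_{k-1,j}\}}\le k^{-2}.$$
Thus the $\tilde\pi_j$ are independent and uniformly small, with means $\pi_j$ and variances at most $k^{-2}\pi_j$.

Apply (3.9) conditionally, for $j\in J_n$, with $\tilde\epsilon_j$ and the coefficients in (3.10) at $t=t_n$, but with $\alpha_j=0$ for old $j$. The formula for $\pi_j$ in (3.10) remains valid. We have $\sum|\alpha_jE\tilde\epsilon_j|=o(1)$ and $\sum\alpha_j^2\operatorname{Var}\tilde\epsilon_j=L|\xi|^2+o(L)$. The error terms in (3.9) have total expectation $o(L)$. The only new term is $\sum(\tilde\pi_j-\pi_j)(e^{y_j}-1)$, which is centered with variance at most $Ck^{-2}L$. So, for each bounded nonrandom sequence $\zeta=(\xi,\theta)$,
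$$L^{-1}\log E[e^{L\zeta'X_k}\mid\mathcal F_{k-1}]=\Phi(\zeta)+o_P(1),\qquad \Phi(\zeta)=\tfrac12|\xi|^2+\Lambda_n(\theta,t_n). \tag{3.13}$$

*Step 3: Cramér's change of measure.* Lemma 3.5 gives a bounded sequence $\zeta=(t_n,\theta_n)$ with
$$|\nabla\Phi(\zeta)-(t_n,v_n)|\le4\eta,\qquad \zeta'\nabla\Phi(\zeta)-\Phi(\zeta)\le\Gamma_n(t_n,v_n).$$
Let $\tilde P$ be the conditional law tilted by $e^{L\zeta'X_k}$. Let $u$ be a coordinate vector or its negative, and let $h,\delta>0$. By (3.13) at $\zeta$ and at $\zeta+hu$,
$$\tilde P\{u'(X_k-\nabla\Phi(\zeta))>\delta\}\le\exp\big(L(Ch^2-h\delta+o_P(1))\big).$$
Taking $h$ small, we see that $\tilde P\{|X_k-\nabla\Phi(\zeta)|\le\delta\}\to1$ in probability, for each $\delta>0$. Undoing the tilt,
$$P\{|X_k-\nabla\Phi(\zeta)|\le\delta\mid\mathcal F_{k-1}\}\ge\exp\big(-L(\Gamma_n(t_n,v_n)+|\zeta|\delta+o_P(1))\big).$$
The second event in $E_k$ is conditionally independent of $X_k$. Since $P\{|U|\le x\}\sim x$ as $x\downarrow0$, its conditional probability is
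$$\prod_{j\notin J_n}(1-\tilde\pi_j)\ge\exp\Big(-TL^{1/2}\sum_{j\notin J_n}|z_j|-o_P(L)\Big).$$
Choose $\delta$ small. Then $P\{E_k\mid\mathcal F_{k-1}\}\ge e^{-\kappa L}\ge1/k$ on events $\Omega_k$ whose probabilities tend to one.

As $(\log K)^{-1}\sum_{k\le K}k^{-1}1_{\Omega_k^c}\to0$ in mean, $\sum_kP\{E_k\mid\mathcal F_{k-1}\}=\infty$ a.s. Since $E_k\in\mathcal F_k$, Lévy's conditional Borel-Cantelli lemma shows that infinitely many $E_k$ occur. □

PROOF OF THEOREM 3.2. By Lemma 3.4, $\limsup|s_n|\le2^{1/2}$ a.s., and by (3.2), $c=o(L^{1/2})$. Under the hypothesis of (i), Lemmas 3.2 and 3.3 give $\sup_{|t|\le2L^{1/2}}|W_n(t)|=O(c)$ a.s. Lemma 2.1, with $w=0$ and a large multiple of $c$ as radius, proves (i).

Under the hypothesis of (ii), the limit superior in Lemma 3.3 is zero. Apply Lemma 2.1 with $w=c(w_n(s_n)+H_ns_n)$ and radius $\eta c$. By the equicontinuity in Lemma 3.2,
$$R_n/c_n=w_n(s_n)+H_ns_n+o(1)\quad\text{a.s.} \tag{3.14}$$
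By Lemmas 3.4 and 3.5, the distance from $(s_n,w_n(s_n))$ to $\{\Gamma_n\le1\}$ tends to zero. This proves (ii).

For (iii), write $y_n=(t_n,v_n+H_nt_n)$ with $\Gamma_n(t_n,v_n)\le1$. By (3.8), Lemma 3.6 applies to $(\kappa t_n,\kappa v_n)$ with $T=0$, for each $\kappa\in(0,1)$. With (3.14) and Lemma 3.2, it gives $\liminf|Z_n-\kappa y_n|=0$ a.s. Let $\kappa\uparrow1$. □

PROOF OF THEOREM 3.1. The upper bound is Theorem 3.2(i) for the last sequence in (3.4), for which $\Delta_n(r)=0$.

For the lower bound take $b_n=b_n^*$. Put
$$\tilde H_n=L^{-1/2}b^{-1}\sum_{j\notin J_n}z_jz_j',\qquad \nu_n(u)=L^{-1/2}b^{-2}\sum_{j\in J_n}|z_j'u|^3.$$
Both are bounded for $|u|=1$, by (3.7). The equation for $b_n^*$ gives
$$L^{-1/2}b^{-2}\sum_{J_n}|z_j|^3+\operatorname{tr}\tilde H_n\ge1.$$
So some coordinate vector $u=u_n$ has $\nu_n(u)+u'\tilde H_nu\ge p^{-3/2}$.

For $0<\tau<1$, let $t_n=\tau u$ and $v_n=\nabla_\theta\Lambda_n(u,t_n)$. With $y_j=2|z_j'u|/b$, which is bounded on $J_n$,
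$$u'v_n=\frac{\tau}{2L^{1/2}}\sum_{J_n}|z_j'u|\,y_j(1-e^{-y_j})\in[\tau\nu_n(u)/C,\ 2\tau\nu_n(u)].$$
Since $\Lambda_n\ge0$, we have $\Gamma_n(t_n,v_n)\le\tau^2/2+u'v_n\le C\tau$. By (3.7), Lemma 3.6 applies with $T=2\tau$ when $\tau$ is small.

Along the resulting subsequence, $\chi_j(L^{1/2}z_j't)=0$ for $j\notin J_n$ and $|t|\le2\tau$. By (C.1) and (3.7), uniformly in these $t$,
$$c^{-1}W_n(L^{1/2}t)=w_n(t)+\tilde H_nt+o(1).$$
Lemmas 2.1 and 3.2 now give $R_n/c_n=v_n+\tilde H_nt_n+o(1)$ along the subsequence. Hence $u'R_n/c_n\ge\tau/C+o(1)$ there. □

PROOF OF COROLLARY 3.1. Here $L^{1/2}b^2=a_n^{-2}$ and $c=a_n^{-1}L^{3/4}$. By (3.6), $H_n\to0$ and $\Lambda_n(\theta,t)=\frac12\theta'B_n(t)\theta+o(1)$. By (3.12), $K_n$ is at Hausdorff distance $o(1)$ from
$$\{(t,B_n(t)^{1/2}v):|t|^2+|v|^2\le2\}.$$
Hölder's inequality gives $\max_{|u|=|v|=1}\sum|z_j'u|(z_j'v)^2=\sigma_n^2$, the maximum being attained with $u=v$. So the largest squared norm of the second component on this set is
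$$2a_n^2\sigma_n^2\max_{s\ge0}s(2-s^2)=4(2/3)^{3/2}a_n^2\sigma_n^2.$$
Since $p^{-3/4}\le a_n\sigma_n\le1$, Theorem 3.2(ii) and (iii) give (1.5).

If $a_nd_nL_n^{1/4}\to0$, then $d_n=o(b_n)$, so (3.5) and (3.6) are trivial. Condition (C.3) follows from $L_n^{1/2}d_n\le p(a_nd_nL_n^{1/4})^2$. □

PROOF OF COROLLARY 3.2. We condition on the regressors. Almost surely $V_n^2/n\to E[x_1x_1']$, so $L_n\sim\log\log n$. The moment condition and the Borel-Cantelli lemma give $\max_{j\le n}|x_j|^2=o(n/\log\log n)$. Thus (C.2)–(C.4) hold.

Suppose that $E|x_1|^3<\infty$. Then $b_n=a_n^{-1}L_n^{-1/4}\asymp(nL_n)^{-1/4}$ and $n_k=2^k$ form a scheme. The strong law gives (3.6), and also
$$n^{1/2}\sigma_n^2\to\sup_{u\neq0} E|x_1'u|^3/(E|x_1'u|^2)^{3/2}.$$
Let $h_n=(n/\log\log n)^{1/4}$. Since $e^{-x}\le1/x$, eventually
$$\Delta_n(r)\le Cr^{-1}h_nn^{-1}\sum|x_j|^21\{|x_j|>h_n/C\},$$
with $C$ nonrandom. Summed over $n=2^k$, the right side has expectation at most $Cr^{-1}E|x_1|^3$. So (3.5) holds a.s., and Corollary 3.1 applies.

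Suppose that $E|x_1|^3=\infty$, and let $b=M(nL_n)^{-1/4}$. For each fixed $K$, almost surely,
$$\liminf_n n^{1/2}\sum|z_j|^2\min(|z_j|,b)\ge C^{-1}E[|x_1|^31\{|x_1|\le K\}].$$
For large $K$ this exceeds $M^2=n^{1/2}L_n^{1/2}b^2$. Hence $(nL_n)^{1/4}b_n^*\to\infty$, and the lower bound of Theorem 3.1 finishes the proof. □

We end with two examples showing that the conditions for (1.5) cannot simply be dropped.

*Example 3.1.* Let $p=1$ and $x_j=1$, except that $x_{i^4}=i(\log\log i)^{1/2}$ for $i\ge3$. Then
$$V_n^2\sim n,\qquad d_n\sim L_n^{1/2}n^{-1/4},\qquad a_nd_nL_n^{1/4}\to2.$$
Condition (2.6) holds, so the weak limit is the classical one. Take $b_n=d_n$. Then $H_n=0$, (3.5) is void, and
$$\Lambda_n(\theta,t)\to\Lambda(\theta,t)=\frac{|t|}2\int_0^1y\,\phi(-2\operatorname{sign}(t)\theta y)\,dy.$$
By Theorem 3.2 and (3.12), the limit set of $Z_n$ is $\{\Gamma\le1\}$, with $\Gamma$ defined from $\Lambda$.

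For $t>0>\theta$, $\Lambda$ is strictly larger than its quadratic part $t\theta^2/4$. For $t>0>w$, the supremum defining $\Gamma$ is attained at a negative $\theta$. Hence $\Gamma(t,w)<t^2/2+w^2/t$ there, and $\Gamma$ is continuous in $w<0$. The limit set therefore extends beyond the point $((2/3)^{1/2},-(2/3)^{3/4})$, which corresponds to Kiefer's constant. So the limit superior in (1.5) is strictly larger than $2\cdot3^{-3/4}$.

*Example 3.2.* Let $p=2$, and let each $x_j$ be one of the two coordinate vectors, the second occurring $[\log n]$ times among the first $n$. Then $a_nd_nL_n^{1/4}\to0$, $L_n\sim\log\log n$ and $\sigma_n\sim(\log n)^{-1/4}$. The coordinates of $R_n$ are the remainders of two sample medians. By the case $p=1$,
$$|R_n|=O\big((\log n)^{-1/4}(\log\log\log n)^{3/4}\big)\quad\text{a.s.}$$
So the limit superior in (1.5) is zero, and (C.4) cannot be omitted.

Both designs satisfy the design conditions of Theorem 3.2 in Arcones (1998), with $\tau=3$ in (A.12). Those conditions therefore do not suffice to identify the limit set.
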